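# Information geometry and the cost of exchanging models: five exponents and the finite simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many extra observations two parametric models need in order to imitate each other's samples of size $N$, with error smaller than every power of $N$. The models are smooth and identifiable on a closed ball, with positive densities, nonsingular Fisher information and bounded moments of all log-likelihood derivatives. Under a curvature condition, which for a scalar parameter says that Efron's curvature never vanishes, the number grows with exponent $1$, $2/3$, $1/2$, $1/4$ or $0$. The exponent is read off from finitely many tensors, and no higher invariant affects it. An example shows that the curvature condition cannot be dropped. As an application, a model whose log-likelihood derivatives satisfy no polynomial relation of weight at most six is at exponent $0$ from a single model in a finite simplex. For a full exponential family whose natural statistic has infinite support, the best that a finite simplex can achieve is exactly $1/2$.

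## 1 Introduction

There are two established ways of saying that statistical models are alike, and this paper connects them. The first is information geometry [1], [5]. It attaches to a model the Fisher metric, the skewness tensor, Efron's curvature and an unending sequence of further tensors, which govern successive terms in the asymptotic expansions of particular procedures. The second is the comparison of experiments [10], [20]. It asks whether data from one model can be turned into data from the other without knowledge of the parameter, and so covers all procedures and all bounded losses at once.

The motivation comes from Anaya-Izquierdo, Critchley, Marriott and Vos [2]. They propose the finite simplex as a universal setting for statistical computation, and show under compactness conditions that fine binning nearly preserves likelihoods and information geometry. This raises two questions. How much geometry must a substitute model preserve if higher order inference is to be unaffected? Can one finite simplex, chosen independently of the sample size, preserve that much?

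We measure the difference between two models by their *exchange exponent*. This is the infimum of those $\beta$ for which $N+N^\beta$ observations from either model can imitate $N$ from the other, to all orders in $1/N$. For the regular models of §2.1, the paper has three objectives: (1) to show that, for curved models, the exponent takes exactly five values and depends on only finitely many tensors; (2) to show that, with or without curvature, it is below $1/2$ exactly when the classical third order geometries coincide; and (3) to show that a finite simplex attains exponent $0$ under a non-degeneracy condition, but only $1/2$ for full exponential families with infinite support. The main results are the values $1/2$ and $1/4$, the fact that the hierarchy then stops, and the consequence for the simplex. The values $1$ and $2/3$ come from the same argument and complete the classification.

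The key idea is that curvature acts as a catalyst. In a curved model the observed information fluctuates by about $\sqrt N$ observations. Inside this fluctuation, $m$ extra observations can be traded for a lottery which pays about $\sqrt N$ observations with probability about $m/\sqrt N$. A rare supply of that size is enough to repair every high order discrepancy.

Counting extra observations goes back to Hodges and Lehmann [8], who compared procedures within a model. Mammen [13] showed that $m$ extra observations change a finite dimensional experiment by $O(m/N)$, and Michel [15] established the higher order sufficiency of log-likelihood derivatives. Matsumoto [14] relates the Fisher metric to asymptotic simulation of tangent vectors. Exact large sample and catalytic domination are treated in [16] and [6] for finite parameter sets, where no differential geometry arises. Lê [9] realised the metric and skewness tensor in a finite simplex. None of these works gives the classification below. Among our tools, signed kernels appear in [12], localisation by sample splitting in [18], and the removal of curvature by further sampling in [19].

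### 1.1 Examples

**Example 1. Normal regression on a curve.** The observation is $N(c(\theta),I)$, where $c$ is a smooth simple arc of unit speed. The statistical invariants reduce to those of elementary geometry.

**Example 2. Censored exponential.** An exponential lifetime of rate $\theta\in[1,2]$ is censored at a fixed time. This curved exponential family, also used in [2], illustrates an obstruction to finite representation.

**Example 3. Negative binomial.** The probabilities are $2^{-x-\theta}\Gamma(x+\theta)/\{x!\,\Gamma(\theta)\}$ for $x=0,1,\dots$ and $\theta\in[1,2]$. This Poisson mixture has infinite support but is at exponent $0$ from a finite model.

### 1.2 Discretisation

By Theorem 2.1, a regular model obtained by a fixed binning is at exponent $1$ from the original if it loses any Fisher information. The finite models of Section 4 are therefore constructed differently. Their cell probabilities solve differential equations which reproduce the relevant geometry exactly, and the conversion acts on the whole sample.

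### 1.3 Structure of paper

Section 2 states the classification. Section 3 develops the tools behind it, and Section 4 applies it to the simplex. Proofs are in the appendices.

## 2 Geometry and the exchange exponent

### 2.1 Regular models

Let $\Theta$ be a closed ball in $\mathbb R^d$. A model $\mathcal E$ is a family of positive densities $f(x;\theta)$ on a standard Borel space, infinitely differentiable in $\theta\in\Theta$. Write $\ell_\alpha=\partial_\theta^\alpha\log f$ for multi-indices $\alpha\ne0$, and $\ell_i,\ell_{ij}$ for first and second derivatives. The model is *regular* if it is identifiable, its Fisher information $g$ is everywhere positive definite, and
$$\sup_\theta\mathbb E_\theta|\ell_\alpha|^q<\infty\quad\text{for all }\alpha\ne0,\ q<\infty .$$
These bounds justify differentiation under the integral sign. No Cramér condition is imposed, so discrete models are included.

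The deficiency of $\mathcal E=(P_\theta)$ relative to $\mathcal F=(Q_\theta)$ is
$$\operatorname{def}(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_\theta\|\mathsf KP_\theta-Q_\theta\|_{TV},$$
the infimum being over Markov kernels. We write $\mathcal E^N$ for $N$ independent observations, and $O(N^{-\infty})$ for a quantity that is $O(N^{-K})$ for every $K$.

**Definition 2.1.** The exchange exponent $\rho(\mathcal E,\mathcal F)$ is the infimum of those $\beta>0$ for which
$$\operatorname{def}(\mathcal E^{N+\lceil N^\beta\rceil},\mathcal F^N)+\operatorname{def}(\mathcal F^{N+\lceil N^\beta\rceil},\mathcal E^N)=O(N^{-\infty}).$$

### 2.2 Four orders of geometry

**Definition 2.2.** For $j=1,2,3,4$, two models *agree to order $j$* if, throughout $\Theta$, they have the same means $\mathbb E\ell_\alpha$ for $|\alpha|\le j+1$ and the same covariances $\operatorname{Cov}(\ell_\alpha,\ell_\gamma)$ for $|\alpha|,|\gamma|\le j-1$.

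The *weight* of a monomial $\ell_{\alpha_1}\cdots\ell_{\alpha_k}$ is $\sum|\alpha_i|$. The skewness tensor is $T_{ijk}=\mathbb E\ell_i\ell_j\ell_k$. Let $H_{ij}$ be the residual of $\ell_{ij}$ after regression on the constant and the score. Efron's curvature tensor is $\mathbb EH_{ij}H_{kl}$.

**Lemma 2.1.** For regular models and $j\le3$, agreement to order $j$ is equivalent to equality of all moments of weight at most $j+1$. Order 1 is equality of $g$. Order 2 adds $T$. Order 3 adds Efron's curvature tensor and the fourth cumulant tensor of the score.

*Proof.* See Appendix 2. ∎

Order 4 adds the fifth order term of the Kullback–Leibler divergence and the covariances involving third derivatives. The latter play the role of torsion.

**Definition 2.3.** A model is *curved* if, at every $\theta$ and for every nonzero positive semidefinite matrix $C$, the variable $\sum C_{ij}H_{ij}$ is not almost surely zero.

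For $d=1$ this says that Efron's curvature never vanishes. Models which agree to order 3 are both curved or both not.

### 2.3 The classification

**Theorem 2.1.** Let $\mathcal E$ and $\mathcal F$ be regular models on $\Theta$.

(a) If at least one is curved, their exchange exponent is as follows.

| First order at which they disagree | 1 | 2 | 3 | 4 | none of these |
|---|---|---|---|---|---|
| $\rho(\mathcal E,\mathcal F)$ | $1$ | $2/3$ | $1/2$ | $1/4$ | $0$ |

(b) Without the curvature condition, the first three values still hold. Agreement to order 3 implies $\rho\le2/5$, and disagreement at order 4 implies $\rho\ge1/4$.

*Proof.* See Appendix 2. ∎

Together with Lemma 2.1, this gives classical information geometry a decision theoretic meaning.

**Corollary 2.1.** Two regular models have $\rho<1/2$ if and only if they have the same Fisher metric, skewness tensor, Efron curvature tensor and fourth cumulant tensor of the score.

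**Example 1 (continued).** The covariances of the log-likelihood derivatives are $c^{(i)}\cdot c^{(j)}$, and the divergence is $|c(\theta+t)-c(\theta)|^2/2$. The products with $i+j\le5$ are determined by the curvature function $\kappa$. If $\kappa>0$ and $\tau$ is the torsion, then $|c'''|^2=\kappa^4+\kappa'^2+\kappa^2\tau^2$. Hence two arcs of positive curvature are at exponent $1/2$ if their curvatures differ, and at $1/4$ if they share $\kappa$ but not $\tau^2$. Otherwise they are at exponent $0$, whatever their higher Frenet curvatures. Changing the speed of an arc gives exponent $1$. The value $2/3$ occurs between $N(\theta,1)$ and a Bernoulli variable of mean $\sin^2(\theta/2)$, for $\theta\in[1,2]$.

The curvature condition in part (a) is needed.

**Theorem 2.2.** There are regular one-parameter models which agree to order 3, have zero curvature at a point, and satisfy $1/3\le\rho\le2/5$.

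*Proof.* See Appendix 2. ∎

## 3 The tools

### 3.1 Likelihood jets

Fix a small $\delta>0$ and a large integer $J$. Let $n\to\infty$, and put
$$n_1=\lceil n^{1+8\delta}\rceil,\qquad\sigma^2=\lceil n^{2\delta}\rceil .$$
Constants may depend on $\delta$, $J$ and the models, but not on $\theta$. Write $X\prec b$ if the $L^q$ norm of $X$ is $O(n^\zeta b)$ for all $q<\infty$ and $\zeta>0$. A quantity is *negligible* if it is $O(n^{-K})$, where $K\to\infty$ as $J\to\infty$.

Let $\mathcal R$ be the ring of polynomials in $t\in\mathbb R^d$ with terms of degree above $J$ discarded. Exponentials of its elements are computed in $\mathcal R$. The norms $\|L\|_r=\sum|L_\alpha|r^{|\alpha|}$ are submultiplicative, and $\|L\|$ denotes the case $r=n_1^{-1/2}$.

The *jet* of an observation at $\theta$ is $\lambda=\sum_{1\le|\alpha|\le J}\ell_\alpha t^\alpha/\alpha!$. If $S$ is the sum of $k$ independent jets, then $e^S$ is the Taylor polynomial of the likelihood ratio $\mathrm{LR}(t)$ of $\theta+t$ to $\theta$. Derivatives of order $j$ of the joint density have $L^1$ norm $O(k^{j/2})$, so
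$$\mathbb E_\theta|\mathrm{LR}(t)-e^S(t)|\le C(\sqrt k\,|t|)^{J+1}.\tag{3.1}$$

**Definition 3.1.** A *unit* is a random $\lambda\in\mathcal R$ with zero constant term, bounded moments of every order, and $\mathbb Ee^\lambda=1$. Its *information* is the covariance of its linear coefficient. It is *informative* if the eigenvalues of this matrix are bounded away from zero.

Jets are informative units. The mean of a unit with information $g$ begins with $-t^\top gt/2$. Hence a sum $S$ of $k$ independent units has $\|S\|_r\prec1$ and $\|e^S\|_r\prec1$ when $r=O(k^{-1/2})$. For smoothing we use $\Gamma$, the sum of $\sigma^2$ independent copies of the unit $\sum_{1\le|\alpha|\le J}(\xi_\alpha t^\alpha-t^{2\alpha}/2)$, where the $\xi_\alpha$ are independent standard normal variables.

**Definition 3.2.** For random elements of $\mathcal R$, write $L\succeq L'$ if $\mathbb E\Phi(L)\ge\mathbb E\Phi(L')$ up to a negligible error, uniformly over convex $\Phi$ that vanish at $0$ and are 1-Lipschitz for $\|\cdot\|$.

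This relation is transitive. It survives multiplication by an independent factor of norm $\prec1$. By Jensen's inequality, an independent factor of mean $1$ can be discarded.

We also use Jensen's inequality with signed weights. Suppose that $w-1\prec n^{-c}$ for some $c>0$, that $\|L\|,\|L'\|\prec1$, and that $\mathbb E[w(L-L')\mid L']=0$. Then
$$\mathbb E[w\Phi(L)]\ge\mathbb E[w\Phi(L')]-O(n^{-\infty}).\tag{3.2}$$
Indeed, the excess of $\Phi(L)$ over a supporting affine function at $L'$ lies in $[0,2\|L-L'\|]$, and $w<0$ has probability $O(n^{-\infty})$.

**Lemma 3.1.** Let $\Omega$ be the sum of $M$ independent copies of an informative unit, where $r\le1$ and $n^\delta r^{-2}\le M=O(n_1)$.

(a) For $1\le|\alpha|\le J$ there are functions $U_\alpha$ of the summands with $\mathbb E[U_\alpha e^\Omega]=t^\alpha$ and $U_\alpha\prec M^{-|\alpha|/2}$. In particular $\mathbb EU_\alpha=0$.

(b) If $L$ has constant term $1$, $\mathbb EL=1$ and $\|L\|_r\prec1$, then $e^\Omega\succeq L$.

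*Proof.* See Appendix 2. ∎

### 3.2 Repair by a lottery

The next result says that a discrepancy of relative size $p$ can be repaired by extra data which arrive only with probability $p$.

**Lemma 3.2.** Let $S$ and $S'$ each be a sum of $O(n)$ independent units, with the same total information. Suppose they are coupled so that $\|S-S'\|_r\prec p$, where $n^{-1/3}\le r\le n^{-1/4}$ and $n^{-1}\le p\le1$. Independently, let $\iota$ be Bernoulli$(p)$ and let $\Omega$ be the sum of $M=\lceil n^{3\delta}r^{-2}\rceil$ independent copies of an informative unit. Then
$$e^{S+\iota\Omega}\succeq e^{S'}.$$

*Proof.* See Appendix 2. ∎

### 3.3 Curvature as a catalyst

In the presence of a curved sample, such a lottery costs only twice its expected payout, together with a little smoothing. The curved sample is not used up.

**Lemma 3.3.** Let $S_*$ be the sum of $n_1$ independent jets from a regular curved model. There is an informative unit $\omega$, whose sums of $j$ independent copies we denote by $\Omega_j$, with the following property. If $1\le k\le M=O(n^{1/2+3\delta})$ and $\iota$ is Bernoulli$(p)$ with $p\le k/(2M)$, then, all terms being independent,
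$$e^{S_*+\Gamma+\Omega_k}\succeq e^{S_*+\iota\Omega_M}.$$

*Proof.* See Appendix 2. ∎

### 3.4 From local to global comparison

Write $S_{\mathcal E}(k)$ for the sum of $k$ independent jets from $\mathcal E$.

**Lemma 3.4.** Let $\mathcal E,\mathcal F$ be regular, $\beta\in[0,1]$ and $m=\lceil n^{\beta+5\delta}\rceil$. Suppose that, for all small $\delta$ and large $J$, uniformly in $\theta$,
$$e^{S_*+S_{\mathcal E}(n+m)}\succeq e^{S_*+S_{\mathcal F}(n)}\tag{3.3}$$
whenever $S_*$ is an independent copy of $S_{\mathcal E}(n_1)$ or of $S_{\mathcal F}(n_1)$. Then $\operatorname{def}(\mathcal E^{N+\lceil N^{\beta'}\rceil},\mathcal F^N)=O(N^{-\infty})$ for every $\beta'>\beta$.

*Proof.* See Appendix 2. ∎

## 4 The finite simplex

A *finite model* is a regular model on a finite sample space, that is, a smooth embedding of $\Theta$ in the interior of a simplex $\Delta^k$.

**Definition 4.1.** A model is *free* if, at each $\theta$, no nonzero polynomial of weight at most six in the $\ell_\alpha$ vanishes almost surely.

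Free models are curved. A location family on the line is free when the derivatives of its log-density satisfy no polynomial relation of weight at most six.

**Theorem 4.1.** Let $\mathcal E$ be regular.

(a) If $\mathcal E$ is free, there is a finite model $\mathcal F$ with $\rho(\mathcal E,\mathcal F)=0$.

(b) In all cases there is a finite model $\mathcal F$ with $\rho(\mathcal E,\mathcal F)\le1/2$.

(c) Let $\mathcal E$ be a $d$-dimensional full exponential family, restricted to a ball of natural parameters, whose natural statistic has infinite support. Then every finite model has $\rho(\mathcal E,\mathcal F)\ge1/2$.

*Proof.* See Appendix 2. ∎

Part (a) gives a precise form to the universality proposed in [2]. One multinomial model, fixed for all $N$, can stand in for $\mathcal E$ in every decision problem with bounded loss, to all orders, at a cost of $N^{o(1)}$ observations. By (b) and (c), full exponential families with infinite support are a worst case.

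**Example 2 (continued).** The log-likelihood is $D\log\theta-\theta Y$, where $Y$ is the recorded time and $D$ indicates failure. The model is curved, since $1,D,Y$ are linearly independent. It satisfies $\ell'''+2\ell''/\theta=0$, and so does any model agreeing with it to order 4. A finite such model would have probabilities $w_j\theta^{a_j}e^{-b_j\theta}$ with $w_j>0$. These sum to one only if all $a_j$ and $b_j$ vanish. So every finite model is at exponent at least $1/4$.

**Example 3 (continued).** This model is free, as checked at the end of Appendix 2, so part (a) applies.

## 5 Discussion and further work

For regular curved models, four orders of information geometry determine the exchange exponent, and each of the four is needed. Because the list is finite, a finite simplex can reproduce it for any free model.

The results concern exponents only, and exponent $0$ does not assert that boundedly many extra observations suffice. Models with flat directions are not completely classified. Theorem 4.1(a) gives no bound on the number of cells. Its hypothesis is sufficient but not necessary, and it fails for some familiar models, including the Cauchy location family. Finally, densities are strictly positive throughout, so the changes of support studied in [2] remain to be treated.

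## Appendix 1: On smoothed sums

The first coupling statement below is of the type proved by Zaitsev [21]. Couplings built from Edgeworth expansions appear in [4].

**Lemma A.** Let $W=\sum X_i+\sigma\xi$ in a Euclidean space of fixed dimension. Suppose there are $O(n^2)$ independent summands with bounded moments of every order, and $\xi$ is an independent standard normal vector. Put $V=\operatorname{Cov}W$.

(a) If $y^\top V^{-1}y$ and $y'^\top V^{-1}y'$ are $O(n^{-\delta})$, then, uniformly over Borel sets $A$,
$$\mathbb P(W+y\in A)\le2\,\mathbb P(W+y'\in A)+O(n^{-\infty}).$$

(b) If $W'$ is another such sum with the same mean and covariance, there is a coupling with $|W-W'|\prec1$.

(c) Suppose also that both sums have $O(n)$ terms, and that their first $d$ coordinates have equal third cumulants and covariance at least $cnI$. Then the coupling in (b) can be chosen so that these coordinates differ by $\prec n^{-1/2}$.

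*Proof.* Centre the summands and write $|z|_V^2=z^\top Vz$, so that $|z|\le|z|_V/\sigma$. The *size* of a polynomial is its maximum modulus on $|z|_V\le1$. Splitting at $|X_i|=n^\zeta$ gives, for every $j$,
$$\sum_i\mathbb E(1+|X_i|^j)(z\cdot X_i)^2\prec|z|_V^2.\tag{A.1}$$

Let $\kappa_j(z)$ be the $j$th cumulant of $z\cdot W$, for $j\ge3$. Each term of $\nabla\kappa_j$ is a product of moments, one of which contains two copies of $z\cdot X_i$. Bound the other copies by $|z||X_i|$ and use (A.1). This shows that $\nabla\kappa_j$ has size $\prec\sigma^{3-j}$, and hence that $\kappa_j$ has size $\prec\sigma^{2-j}$.

For a large integer $D$ put $\kappa=\sum_{j=3}^D\kappa_j/j!$ and $P=\sum_{j=0}^D\kappa^j/j!$. We estimate the characteristic function of $W$ in three ranges.

- If $|z|_V\le\log n$, Taylor's theorem and (A.1) give $e^{-|z|_V^2/2}\{P(iz)+O(\sigma^{-D/2})\}$.
- If $|z|\le n^{-\delta/2}$, then $\sum\mathbb E|z\cdot X_i|^3=o(|z|_V^2)$, and the usual symmetrisation bounds its modulus by $e^{-|z|_V^2/4}$.
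- If $|z|>n^{-\delta/2}$, its modulus is at most $e^{-\sigma^2|z|^2/2}$.

Let $\phi$ be the $N(0,V)$ density and put $h=P(-\partial)\phi$. By Fourier inversion, the density of $W$ is uniformly within $O(\sigma^{-D/2})$ of $h$. Both have absolute mass $O(n^{-\infty})$ outside the ball of radius $n^2$. Their $L^1$ distance is therefore $O(n^{-K})$, for any given $K$, once $D$ is large.

Let $\mathcal O=\{y:y^\top V^{-1}y\le\log^2n\}$. A polynomial $Q$ of bounded degree satisfies
$$|Q(-\partial)\phi|\prec\operatorname{size}(Q)\,\phi\quad\text{on }\mathcal O.\tag{A.2}$$
Thus $h=(1+o(1))\phi$ on $\mathcal O$. Also $h$ has absolute mass $O(n^{-\infty})$ outside $\frac12\mathcal O$. The shifts in (a) change $\phi$ on $\mathcal O$ by a factor $1+o(1)$, which proves (a).

For (b), mark the objects belonging to $W'$ with a prime. We have $P-P'=(\kappa-\kappa')Q$, where $Q$ has bounded size. The gradient bound gives $\kappa-\kappa'=z\cdot b(z)$, where the vector polynomial $b$ has size $\prec1$. Hence $h_s=h'+s(h-h')$ satisfies
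$$\partial_sh_s+\operatorname{div}\mathbf j=0,\qquad\mathbf j=(bQ)(-\partial)\phi .$$
By (A.2), the velocity $\mathbf j/h_s$ is $\prec1$ on $\mathcal O$. Since $V\ge\sigma^2I$, trajectories starting in $\frac12\mathcal O$ stay in $\mathcal O$ for $0\le s\le1$. Their flow carries $h'$ on $\frac12\mathcal O$ to $h$ on its image. This couples $W$ and $W'$ within $n^\zeta$, outside an event of probability $O(n^{-K})$. Letting $K\to\infty$ and $\zeta\to0$ slowly with $n$ proves (b).

For (c), replace the other coordinates by their residuals after regression on the first $d$. This linear change is bounded with bounded inverse, and it makes $V$ block diagonal. Write $z=(z_1,z_2)$ accordingly. Then
$$(\kappa-\kappa')(z)=(\kappa-\kappa')(z_1,0)+z_2\cdot\int_0^1\nabla_2(\kappa-\kappa')(z_1,sz_2)\,ds .$$
The integral has size $\prec1$. The first term contains only monomials of degree at least four, with coefficients $O(n)$. It therefore equals $z_1\cdot b_1(z_1)$, where $b_1$ has size $O(n^{-1/2})$. Use this choice of $b$ in the flow. ∎

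## Appendix 2: Proofs

*Proof of Lemma 2.1.* For a monomial $P$ in the $\ell_\alpha$,
$$\mathbb E(\ell_iP)=\partial_i\mathbb EP-\mathbb E(\partial_iP).$$
By induction on the number of factors, every moment is determined by moments of no greater weight which have no score factor. Up to weight four, these are the $\mathbb E\ell_\alpha$ and the $\mathbb E\ell_{ij}\ell_{kl}$. This proves the first statement.

Along any line in $\Theta$, the same identity gives $\mathbb E\ell''=-g$ and $2\mathbb E\ell'''=T-3g'$. It also shows that $\mathbb E\ell'^4+3\mathbb E\ell''''-3\mathbb E\ell''^2$ is a combination of derivatives of moments of weight three. Polarisation gives the remaining statements. ∎

*Proof of Lemma 3.1.* (a) Let $\hat s$ be the linear coefficient of the unit $\lambda$, multiplied by its inverse information. Then $\mu=\mathbb E[\hat se^\lambda]$ equals $t$ plus higher order terms. Divide the summands into $J$ nearly equal groups. For $1\le|\gamma|\le J$, let $U'_\gamma$ be a product of averages over $|\gamma|$ distinct groups, in which $\gamma_i$ of the factors average $\hat s_i$. Independence gives $\mathbb E[U'_\gamma e^\Omega]=\mu^\gamma$ and $U'_\gamma\prec M^{-|\gamma|/2}$. Formal inversion expresses $t^\alpha$ as a bounded combination of the $\mu^\gamma$ with $|\gamma|\ge|\alpha|$. Take the same combination of the $U'_\gamma$.

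(b) Take $L$ independent of the summands and put $w=1+\sum_{\alpha\ne0}L_\alpha U_\alpha$. Then $w-1\prec n^{-\delta/2}$. Moreover
$$\mathbb E[w\mid L]=\mathbb E[w\mid\Omega]=1,\qquad\mathbb E[we^\Omega\mid L]=L .$$
Apply (3.2). ∎

*Proof of Lemma 3.2.* Let $a$ be the linear coefficient of $S$, and let $-\psi$ be the part of $\mathbb ES$ of degrees two and three. Define
$$A=e^{a\cdot t-\psi},\qquad B_0=e^S/A,\qquad B_1=e^{S'}/A,\qquad B_*=B_0+(B_1-B_0)/p .$$
Since $\sqrt n\,r^2\le1$ and $nr^4\le1$, we have $\|S-a\cdot t+\psi\|_r\prec1$. With the coupling hypothesis, it follows that $B_0$, $B_0^{-1}$, $B_1$ and $B_*$ have constant term $1$ and $r$-norm $\prec1$. By convexity,
$$\mathbb E\Phi(e^{S'})\le(1-p)\,\mathbb E\Phi(e^S)+p\,\mathbb E\Phi(AB_*).$$
It therefore suffices to prove $e^{S+\Omega}\succeq AB_*$.

Put $s=n^\delta/r$. Let $x\sim N(0,s^2I_d)$ be independent of everything else, with density $\phi_s$, and put $G=e^{x\cdot t-s^2|t|^2/2}$. For $B\in\{B_0,B_1,B_*\}$ set $w_B=B(-\partial)\phi_s(x)/\phi_s(x)$. Then $w_B-1\prec n^{-\delta}$, and integration by parts gives
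$$\mathbb E_xw_B=1,\qquad\mathbb E_x[w_BG]=B.$$
We show that, up to negligible errors,
$$\mathbb E\Phi(AB_*)\le\mathbb E[w_{B_*}\Phi(AG)]=\mathbb E[w_{B_0}\Phi(AG)]\le\mathbb E\Phi(e^{S+\Omega}).\tag{A.3}$$

The first inequality is (3.2). For the last, put $L=G/B_0$ and $w=w_{B_0}(1+\sum_{\alpha\neq0} L_\alpha U_\alpha)$, with $U_\alpha$ from Lemma 3.1. As $\|L\|_{1/s}\prec1$ and $M\ge n^\delta s^2$, we have $w-1\prec n^{-\delta/2}$. Since $\mathbb E_x[w_{B_0}L]=1$, we have $\mathbb E_xw=1$. Averaging over the summands of $\Omega$ turns $w$ into $w_{B_0}$, and $we^{S+\Omega}$ into $w_{B_0}AG$. So (3.2) applies again.

For the middle equality, note that $AG$ is a fixed function of $y=a+x$. Under the weight $w_B$, the variable $y$ has a signed density $h_B$ with Fourier transform
$$\mathbb E[e^{i\xi\cdot a}B(i\xi)]\,e^{-s^2|\xi|^2/2}.$$
We claim that, for $j=0,1$ and $|\xi|\le rn^{-\delta/2}$,
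$$\mathbb E[e^{i\xi\cdot a}B_j(i\xi)]=\exp\psi(i\xi)+\text{negligible}.\tag{A.4}$$
It is enough to treat $j=1$, since $j=0$ is the case $S'=S$.

Let $\mathcal A$ be the event that every coefficient of every summand of $S'$ has modulus at most $n^{1/8}$. Put $Z=1_{\mathcal A}\exp\{S'(i\xi)+\psi(i\xi)\}$, using the ordinary complex exponential. For one summand $\lambda$, the correspondingly truncated expectation of $\exp\lambda(z)$ is analytic and bounded on the polydisc of radius $n^{-1/8}$. Its Taylor polynomial of degree $J$ is $1+O(n^{-\infty})$. Its value at $i\xi$ is thus $1+O(n^{-J/8})$.

Write $\mathcal I$ for the common total information. Then $|\exp\psi(i\xi)|=e^{-\xi^\top\mathcal I\xi/2}\le1$, so independence gives $\mathbb EZ=\exp\psi(i\xi)$ up to a negligible error. Only even degrees contribute to $\operatorname{Re}\lambda(i\xi)$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
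$$\mathbb E|Z|^2\le\exp\{-\xi^\top\mathcal I\xi+\xi^\top\mathcal I\xi+O(n|\xi|^4)+o(1)\}=O(1).$$
Outside an event of probability $O(n^{-\infty})$, the event $\mathcal A$ holds and $\|S'-a\cdot t+\psi\|_{rn^{-\delta/4}}\le1$. There $Z-e^{i\xi\cdot a}B_1(i\xi)=O(n^{-\delta J/4})$. The Cauchy–Schwarz inequality handles the exceptional event, which proves (A.4).

For larger $\xi$ we have $s|\xi|\ge n^{\delta/2}$, so the Gaussian factor makes their total contribution $O(n^{-\infty})$. Hence $h_{B_*}-h_{B_0}=(h_{B_1}-h_{B_0})/p$ is uniformly negligible. The ball $|y|\le n^{1/2+1/J}$ has volume $O(n^d)$, and $|\Phi(AG)|=O(n)$ on it. Its complement contributes $O(n^{-\infty})$, because $|a+x|\prec\sqrt n$. This proves (A.3). ∎

*Proof of Lemma 3.3.* Consider the matrices $(\mathbb E\eta H_{ij})$, where $\eta$ ranges over the span of the $H_{ij}$. They form a subspace whose orthogonal complement contains no nonzero positive semidefinite matrix. By separation, one of them, say $\Sigma$, is positive definite. By continuity and compactness, we may keep $\mathbb E\eta^2$ and $\Sigma^{-1}$ bounded over $\Theta$.

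Let $\lambda$ be a jet, let $\hat s$ be the score multiplied by $g^{-1}$, and put
$$\varphi=\mathbb E[\hat s\lambda]=t+\cdots,\qquad\chi=\mathbb E[\eta\lambda]=\tfrac12t^\top\Sigma t+\cdots .$$
Write $\chi=\tilde\chi(\varphi)$ in $\mathcal R$. For a large constant $c_0$, there is a bounded random vector $Y$ whose cumulant generating function agrees with $c_0\tilde\chi$ to degree $J$. Indeed, the required moments of $(c_0\Sigma)^{-1/2}Y$ tend to the standard normal moments as $c_0\to\infty$. The latter lie in the interior of the convex hull of the moment vectors of finitely many points. Thus $\omega=Y\cdot\varphi-c_0\chi$ is an informative unit.

Each value of $\Omega_j$, for $j\le M$, has the form $\mathbb E[F\lambda]$ for a centred statistic $F$ of $L^2$ norm $O(M)$. Put $W=S_*+\Gamma$, and let $V\ge n_1\operatorname{Cov}\lambda$ be the covariance of its coefficients. The Cauchy–Schwarz inequality gives
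$$\Omega_j^\top V^{-1}\Omega_j=O(M^2/n_1)=O(n^{-2\delta}).$$

Let $v_j=\mathbb E\Phi(e^{W+\Omega_j})$. Then $v_{j+1}-v_j=\mathbb E\,\Psi(W+\Omega_j)$, where
$$\Psi(y)=\mathbb E\Phi(e^{y+\omega})-\Phi(e^y)\ge0 .$$
Also $\Psi(W+\Omega_j)\prec1$. Apply Lemma A(a) to the sets $\{\Psi>u\}$ and integrate over $0<u<n$. For all $i,j<M$, this gives
$$v_{j+1}-v_j\le2(v_{i+1}-v_i)+O(n^{-\infty}).$$
Average over $j<M$ and $i<k$, and use $v_M\ge v_0$. We obtain $v_k\ge(1-p)v_0+pv_M-O(n^{-\infty})$. Finally, discard $e^\Gamma$ from the right-hand side. ∎

*Proof of Lemma 3.4.* We use Le Cam's randomisation criterion [10], [20, Chapter 6]. For dominated models on standard Borel spaces, it states that $\operatorname{def}(\mathcal E,\mathcal F)$ is the supremum of $\operatorname{Val}(\mathcal F)-\operatorname{Val}(\mathcal E)$, where
$$\operatorname{Val}(\mathcal E)=\int\max_{\mathsf a}\sum_\theta\pi(\theta)u(\theta,\mathsf a)f(x;\theta)\,dx .$$
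The supremum is over finitely supported priors $\pi$, finite action sets and utilities $u$ with values in $[0,1]$.

We also need a pilot estimate. By regularity and compactness, each model has finitely many events whose probabilities give an injective immersion of $\Theta$. Minimum distance estimation and Hoeffding's inequality then give, from $k$ observations, an estimate $\hat\theta\in\Theta$ with $\mathbb P_\theta(|\hat\theta-\theta|>\epsilon)\le Ce^{-ck\epsilon^2}$.

Choose a number of blocks $b$ and put $n=\lceil N/b\rceil$, in such a way that $b\asymp n^{12\delta}$. Start with $b$ blocks of $n+m$ observations from $\mathcal E$, a total of $N+O(N^{\beta+17\delta})$. Replace them one at a time by blocks of $n$ observations from $\mathcal F$. At each step, the other blocks contain at least $N/3$ observations from one of the two models. Set aside $n_1$ of these as the catalyst, and compute $\hat\theta$ from the rest.

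Let $z$ denote all data outside the current block and the catalyst, with density $c(z;\theta)$. Make two changes to the values before and after the replacement.

1. Delete the terms with $|\theta-\hat\theta(z)|>n^{-\delta}n_1^{-1/2}$. This costs $O(n^{-\infty})$.
2. Replace the likelihood ratio of the block and catalyst, relative to $\hat\theta(z)$, by its Taylor polynomial. By (3.1) this costs $O(n^{-\delta J})$.

Each value is now $\int\mathbb E\Phi_z(L)\,dz$. Here $L$ is the appropriate side of (3.3) at $\hat\theta(z)$, and
$$\Phi_z(L)=\max_{\mathsf a}\sum_{\theta\text{ retained}}\pi(\theta)u(\theta,\mathsf a)c(z;\theta)\,L(\theta-\hat\theta(z)).$$
This function is convex. Its Lipschitz constant is at most $\sum\pi(\theta)c(z;\theta)$, which integrates to one. By (3.3), each replacement increases the value at most negligibly, uniformly over decision problems. Sum over the blocks, and note that $J$ is arbitrary and $\delta$ is arbitrarily small. ∎

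*Proof of Theorem 2.1: upper bounds.* By symmetry it suffices to verify (3.3) for the stated $\beta$. The case $\beta=1$ is Lemma 3.1(b) with $r=n^{-1/2}$.

Now suppose the models agree to order at least 1. Let $S=S_{\mathcal E}(n)+\Gamma$ and $S'=S_{\mathcal F}(n)+\Gamma'$, where $\Gamma'$ is a copy of $\Gamma$. Couple the coefficients listed below by Lemma A(b), using A(c) in the last row. Extend the coupling to all summands by conditional distributions.

| Agreement | Degrees coupled | $r$ | $p$ | $\beta$ |
|---|---|---|---|---|
| order 1 | 1 | $n^{-1/3}$ | $1$ | $2/3$ |
| order 2 | 1 | $n^{-1/4}$ | $1$ | $1/2$ |
| order 3 | 1, 2 | $n^{-1/4}$ | $n^{-1/4}$ | $1/4$ |
| order 4 | 1, 2, 3 | $n^{-1/4}$ | $n^{-1/2}$ | $0$ |

The coupled coefficients of $S-S'$ are $\prec1$, and in the last row the linear ones are $\prec n^{-1/2}$. Other coefficients are $\prec\sqrt n$ if their means agree, and $\prec n$ in any case. In every row it follows that $\|S-S'\|_r\prec p$. So Lemma 3.2 applies, with $pM\asymp n^{\beta+3\delta}$.

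By Lemma 3.1(b), $O(n^{3\delta})$ extra observations supply the factor $e^\Gamma$. In the first two rows, take $\Omega=S_{\mathcal E}(M)$.

In the last two rows, assume the models are curved, and take $k=\lceil2pM\rceil$. By Lemma 3.1(b), a further $O(n^{\beta+4\delta})$ observations supply $e^{\Gamma''+\Omega_k}$, where $\Gamma''$ is another copy of $\Gamma$. Lemmas 3.3 and 3.2 then give
$$e^{S_*+S_{\mathcal E}(n+m)}\succeq e^{S_*+S+\Gamma''+\Omega_k}\succeq e^{S_*+S+\iota\Omega_M}\succeq e^{S_*+S'}.$$
In all four rows, discarding $e^{\Gamma'}$ proves (3.3).

It remains to obtain $\beta=2/5$ from agreement to order 3 alone. Give a variable $z_\alpha$ weight $|\alpha|$, and write $z\cdot\lambda=\sum z_\alpha\lambda_\alpha$. Let $Q(z)$ be the formal series
$$\big(\mathbb Ee^{z\cdot\lambda_{\mathcal E}}/\mathbb Ee^{z\cdot\lambda_{\mathcal F}}\big)^n,$$
truncated at weight $D\ge J$. By Lemma 2.1, the ratio is $1$ plus terms of weight at least five. So the coefficients of $Q$ of weight $j$ are $O(n^{j/5})$.

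Put $s=n^{1/5+2\delta}$. Take independent $x_\alpha\sim N(0,s^{2|\alpha|})$ with joint density $\phi$, and set
$$G=\exp\sum_\alpha\big(x_\alpha t^\alpha-s^{2|\alpha|}t^{2\alpha}/2\big),\qquad w=Q(-\partial)\phi(x)/\phi(x).$$
By Lemma 3.1(b), $m$ extra observations supply $G$. We have $w-1\prec n^{-\delta}$. Moreover $\mathbb E[wG]$ is $Q$ evaluated at $z_\alpha=t^\alpha$, which is $1$ in $\mathcal R$. By (3.2),
$$\mathbb E\Phi(e^{S_{\mathcal F}(n)})\le\mathbb E[w\,\Phi(e^{S_{\mathcal F}(n)}G)]+O(n^{-\infty}).$$

Compare the law of $S_{\mathcal E}(n)+x$ with the $w$-weighted law of $S_{\mathcal F}(n)+x$. Where $|z_\alpha|\le(n^\delta/s)^{|\alpha|}$ for all $\alpha$, Taylor's theorem shows that their Fourier transforms differ by $O(n^{1-\delta D})$. Elsewhere the Gaussian factor leaves an integral of $O(n^{-\infty})$. All coordinates are $\prec n^J$. Taking $D$ large therefore makes the total variation distance smaller than any given power of $n$. Hence $e^{S_{\mathcal E}(n)}G\succeq e^{S_{\mathcal F}(n)}$, as required. ∎

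*Proof of Theorem 2.1: lower bounds.* Suppose the condition in Definition 2.1 holds for some $\beta<1$. Put $m=\lceil N^\beta\rceil$, and read $\prec$ with $N$ in place of $n$. By continuity it suffices to compare the models at an interior point $\theta$.

Under $\theta$, apply a nearly optimal kernel to a sample from $\mathcal E^{N+m}$. Alter its output $Y$ on an event of probability $O(N^{-\infty})$, so that $Y$ has exactly the law of $\mathcal F^N$. Let $S$ and $S'$ be the jet sums of the input and of $Y$.

Take any function $F$ with $|F|\le1$. By (3.1), the polynomial $\mathbb E[(e^S-e^{S'})F(Y)]$ is $O(N^{(1/2-K)(J+1)})$ on $|t|\le N^{-K}$. Its coefficients are therefore $O(N^{(J+1)/2-K})$, for every $K$. Thus $\mathbb E[e^S\mid Y]-e^{S'}$ is $O(N^{-\infty})$ in $L^1$, and by interpolation in every $L^q$. With $R=S-S'$, we obtain, for every $J$,
$$\mathbb E[e^R\mid Y]=1+O(N^{-\infty}).\tag{A.5}$$

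Let $R_j$ and $\Delta_j$ be the parts of degree $j$ of $R$ and of $\mathbb E\lambda_{\mathcal E}-\mathbb E\lambda_{\mathcal F}$. In every $L^q$,
$$R_j=N\Delta_j+O(m+\sqrt N).$$
For a scale $u\ge1$ put $\tilde R_j=R_j/u^j$. Then (A.5) also holds for $\sum\tilde R_j$.

If the $\tilde R_j$ with $j\ge2$ are bounded in every $L^q$, then so is $\tilde R_1$. Indeed, degree $2q$ of (A.5) expresses $\mathbb E\tilde R_1(t)^{2q}$ through terms with lower powers of $\tilde R_1(t)$, and Hölder's inequality applies.

*Order 1.* Degree two of (A.5) gives
$$\mathbb ER_1(t)^2=t^\top\{(N+m)g_{\mathcal E}-Ng_{\mathcal F}\}t+o(1).$$
So $g_{\mathcal E}\ge g_{\mathcal F}$, and by symmetry they are equal. Consequently $\mathbb E|R_1|^2=O(m)$.

*Order 2.* Let $\beta<2/3$ and $u=N^{1/3}$. Then $\tilde R_1,\tilde R_2\to0$ and $\tilde R_3\to\Delta_3$ in every $L^q$. Degree three of (A.5) gives $\Delta_3=0$.

*Order 3.* Let $\beta<1/2$, $u=N^{1/4}$ and $p=m/\sqrt N$. Every $\tilde R_j$ is bounded in every $L^q$, and $\mathbb E|\tilde R_1|^2=O(p)$. We use the following rule. If the factors of a product are bounded in every $L^q$, and two of them have second moments $\prec p$, then the product has expectation $\prec p$. To see this, truncate the other factors at $N^\zeta$.

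For a linear functional $c$ on $\mathcal R$, put $Z=c(S')-\mathbb Ec(S')$. This is a function of $Y$ and is $O(\sqrt N)$ in every $L^q$. We have
$$(N+m)\operatorname{Var}c(\lambda_{\mathcal E})-N\operatorname{Var}c(\lambda_{\mathcal F})=\operatorname{Var}c(R)+2\,\mathbb E[Z\,c(R)].\tag{A.6}$$
By (A.5), up to $O(N^{-\infty})$, we have $\mathbb E[ZR_1]=0$ and $\mathbb E[ZR_2]=-\frac12\mathbb E[ZR_1^2]\prec Np$. So the last term of (A.6) is $o(N)$ when $c$ involves only degrees one and two. For such $c$ we get $\operatorname{Var}c(\lambda_{\mathcal E})\ge\operatorname{Var}c(\lambda_{\mathcal F})$, and equality by symmetry.

Returning to (A.6), we find $\mathbb E|\tilde R_2|^2\prec p$. Now $\tilde R_1,\tilde R_2,\tilde R_3\to0$, and degree four of (A.5) gives $\Delta_4=0$.

*Order 4.* Let $\beta<1/4$, with $u$ and $p$ as before. We now have $\mathbb E|\tilde R_j|^2\prec p$ for all $j\le4$. Degree three of (A.5) and the product rule give
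$$\mathbb E[ZR_3]=-\mathbb E[Z(R_1R_2+R_1^3/6)]+O(N^{-\infty})\prec N^{3/4}m,$$
which is $o(N)$. So (A.6) and symmetry equate the covariances up to degree three. Degree five and the same rule give $\mathbb E\tilde R_5\prec N^{\beta-1/2}$. But $\mathbb E\tilde R_5=N^{-1/4}(\Delta_5+o(1))$, so $\Delta_5=0$. ∎

*Proof of Theorem 2.2.* Each model consists of four independent Poisson counts with means $e^{u_j(\theta)}$, together with an independent $N(c(\theta),I_2)$ vector. The parameter lies in a small interval about $0$. A joint cumulant of two or more derivatives $\ell^{(a)},\ell^{(b)},\dots$ equals $\sum_je^{u_j}u_j^{(a)}u_j^{(b)}\cdots$, with $c^{(a)}\cdot c^{(b)}$ added when there are exactly two.

Choose positive weights $w_j$ and $w'_j$ on $\{1,2,3,4\}$ whose moments of orders 3, 4 and 5 agree and whose sixth moments differ. For $\mathcal E$ take $u_j=\log w_j+j\theta$. For $\mathcal F$ take $u_j=\log w'_j+j\theta$ when $j=3,4$. Determine $u_1$ and $u_2$ by requiring $\sum e^{u_j}u_j'^3$ and $\sum e^{u_j}u_j'^4$ to equal their values for $\mathcal E$, with $u_j(0)=\log w_j'$ and $u_j'(0)=j$. The implicit function theorem turns this into a smooth differential equation. Differentiating at $0$ gives $u_1''(0)=u_2''(0)=0$.

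Give $c_{\mathcal E}$ a large constant speed, and choose the speed of $c_{\mathcal F}$ to equalise the Fisher informations. Both speeds $v$ then satisfy $v'(0)=0$. For a large constant $c_0$, give each curve the smooth turning rate
$$\frac\theta v\Big\{c_0-\theta^{-2}\Big(v'^2+\sum e^{u_j}u_j''^2\Big)\Big\}^{1/2}.$$
Then $\operatorname{Var}\ell''=c_0\theta^2$ in both models. By Lemma 2.1 they agree to order 3, so $\rho\le2/5$.

Write $[ab\cdots]$ for the difference between the two models' joint cumulants of $\ell^{(a)},\ell^{(b)},\dots$. Its derivative is the sum of the terms obtained by raising one index or by appending an index $1$. The functions $[1111]$, $[211]$, $[22]$, $[31]$ and $[4]$ vanish identically, and $\ell''$ is non-random at $0$. Differentiating once at $0$ gives successively $[311]=[41]=[5]=0$. Differentiating twice gives
$$[111111]+4[3111]=0,\qquad[411]+2[3111]=0,\qquad[33]=0,$$
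$$[51]+2[411]+[3111]=0,\qquad[6]+2[51]+[411]=0.$$
Hence $[6]=[111111]\ne0$ at $0$.

Suppose that some $\beta<1/3$ satisfies the condition of Definition 2.1. Apply the preceding proof at $\theta=0$ with $u=N^{1/6}$. Now $R_2=O(m)$, so $\tilde R_j\to0$ for $j=1,2,4,5$, while $\tilde R_3$ is bounded. Degree three of (A.5) gives $\mathbb E[ZR_3]=o(N)$. Then (A.6) and $[33]=0$ give $\tilde R_3\to0$. Degree six of (A.5) now forces $[6]=0$, a contradiction. ∎

*Proof of Theorem 4.1.* (a) The linearisation below adapts a device of Nash [17]; see [11] for related work on the metric and skewness tensor.

Let $\mathcal P$ be the space of polynomials of weight at most six in the symbols $\ell_\alpha$. For $u\in C^\infty(\Theta)$, define $\mathcal M(u)\in C^\infty(\Theta,\mathcal P^*)$ by $\mathcal M(u)(P)=e^uP((\partial^\alpha u)_\alpha)$. Put
$$D_iP=\ell_iP+\sum_\alpha\ell_{\alpha+e_i}\,\partial P/\partial\ell_\alpha .$$
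Let $\mathcal C$ be the closed subspace of those $\mu$ which satisfy $\partial_i\mu(P)=\mu(D_iP)$ for all $P$ of weight at most five. Every $\mathcal M(u)$ lies in $\mathcal C$. The finite sums $\Psi(u_1,\dots,u_k)=\sum\mathcal M(u_j)$ form a convex cone $\mathcal K\subset\mathcal C$.

Call $(u_j)$ *spanning* if the $\mathcal M(u_j)$ span $\mathcal P^*$ at every $\theta$. We show that $\Psi(u)$ is then interior to $\mathcal K$ in $\mathcal C$. Given $\mu\in\mathcal C$, let $v$ be the pointwise least norm solution of $\sum v_j\mathcal M(u_j)=\mu$. Put $\mu_\alpha=\sum_j(\partial^\alpha v_j)\mathcal M(u_j)$, so that $\mu_0=\mu$. The product rule gives
$$\mu_{\alpha+e_i}(P)=\partial_i\mu_\alpha(P)-\mu_\alpha(D_iP).$$
By induction, for $\alpha\ne0$, the functional $\mu_\alpha$ vanishes on polynomials of weight at most $6-|\alpha|$. Therefore
$$\{\Psi'(u)v\}(P)=\mu(P)+\sum_{\alpha\ne0}\mu_\alpha(\partial P/\partial\ell_\alpha)=\mu(P).$$
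So $\Psi'$ has a smooth tame family of right inverses on the open set of spanning tuples.

For fixed $u$, the same formula $\mu\mapsto\Psi'(u)v$ defines a differential operator projecting $C^\infty(\Theta,\mathcal P^*)$ onto $\mathcal C$. Thus $\mathcal C$ is a tame Fréchet space [7, II.1.3]. A smooth tame map between tame spaces is locally surjective if its derivative has a smooth tame family of right inverses [7, Theorem III.1.1.3]. This proves that $\Psi(u)$ is interior.

Write $u_x=\log f(x;\cdot)$. By freeness and compactness, there is a spanning tuple $(u_{x_j})$ whose points $x_j$ avoid any given null set. In particular $\mathcal K$ has nonempty interior. The integral $\mu_{\mathcal E}=\int\mathcal M(u_x)\,dx$ converges in every $C^k$ norm, by regularity and Sobolev's inequality.

Suppose $\mu_{\mathcal E}$ is not interior to $\mathcal K$. By the Hahn–Banach theorem there is a continuous linear functional $\Lambda$, non-negative on $\mathcal K$ and positive on its interior, with $\Lambda\mu_{\mathcal E}\le0$. Then $\Lambda\mathcal M(u_x)=0$ for almost every $x$. A spanning tuple of such points gives an interior point at which $\Lambda$ vanishes, a contradiction.

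Take any finite model $\mathcal F_0$. For small $\epsilon>0$ we have $\mu_{\mathcal E}-\epsilon\mu_{\mathcal F_0}\in\mathcal K$. Hence $\mu_{\mathcal E}=\sum\mathcal M(u_j)$, where the $e^{u_j}$ include $\epsilon$ times the cell probabilities of $\mathcal F_0$. Taking $P=1$ shows that the $e^{u_j}$ sum to one. They define an identifiable model with the same moments as $\mathcal E$ up to weight six. This model is regular and agrees with $\mathcal E$ to order 4, so Theorem 2.1(a) gives $\rho=0$.

(b) Lê's theorem states that a smooth compact Riemannian manifold with a symmetric 3-tensor embeds in the interior of a finite simplex, with the two tensors induced by the Fisher metric and skewness tensor [9], [3, §4.5]. Extend $g$ and $T$ from $\Theta$ to a sphere and apply it. The resulting finite model agrees with $\mathcal E$ to order 2, so $\rho\le1/2$.

(c) Let $\psi$ be the cumulant function of $\mathcal E$. If $\rho<1/2$, the models agree to order 3. Then $\ell_{ij}$ has mean $-\partial_i\partial_j\psi$ and variance zero in $\mathcal F$ also. The cell probabilities of $\mathcal F$ therefore have the form $w_k\exp\{\theta\cdot y_k-\psi(\theta)\}$. So $e^\psi$ is, on an open set, the Laplace transform of a finitely supported measure. This contradicts the uniqueness of Laplace transforms. ∎

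*Freeness in Example 3.* We follow Hölder's classical argument for the gamma function. Fix $\theta$. The derivative $\ell^{(j)}$ is a non-constant affine function of $h_j(x)=\sum_{0\le i<x}(\theta+i)^{-j}$.

Suppose a nonzero polynomial $P(x,y)$ in $y$, with coefficients rational in $x$, vanishes at $(x,h(x))$ for all large integers $x$. Choose one whose leading monomial is least in degree-lexicographic order, with leading coefficient $1$. Put $r_j(x)=(\theta+x)^{-j}$. Then $P(x+1,y+r(x))-P(x,y)$ vanishes in the same way and lacks that leading monomial, so it is zero.

The top degree coefficients of $P$ are thus periodic, and hence constant. Comparing terms of the next degree gives $\sum c_j(\theta+x)^{-j}=F(x)-F(x+1)$, where $F$ is rational and the constants $c_j$ are not all zero. The left side has exactly one pole, whereas the right side has none or at least two. ∎
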